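\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{corollary*}{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Var}{Var}
\def\Rips{{\mathrm{Rips}}}
\def\Vol{{\mathrm{Vol}}}
\def\M{{\mathcal M}}
\def\A{{\mathcal A}}
\def\Cyc{{\mathcal Z}}
\def\Ch{{\mathcal C}}
\def\Mass{{\mathbf M}}
\def\Fl{{\mathbf F}}
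\def\ZZ{{\mathbb Z}}
\def\RR{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\XX{{\mathbb X}}
\def\eps{\varepsilon}
\newcommand{\real}[1]{[\![#1]\!]}
\newcommand{\res}{\mathbin{\llcorner}}

\begin{document}

\title[Fermat distances between cycles]{Fermat distances between cycles: intrinsic homology and minimal surfaces from a sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the Fermat distance of a point cloud from points to cycles of any dimension. The Fermat area of a simplicial chain is the sum of the $p$-th powers of the diameters of its simplices, and the distance between two cycles is the least area of a chain that they bound. For a random sample of a closed manifold, we prove that in every degree the space of cycles of bounded area converges almost surely, in the Gromov--Hausdorff sense, to a space of flat cycles of the manifold with an intrinsic density-based metric. Degree zero is the known convergence of the sample Fermat distance. The main step is a law of large numbers for Euclidean first passage percolation of surfaces of arbitrary dimension and codimension. It follows that optimal cycles of the sample converge to area-minimizing cycles, and that the homology classes of the manifold become features of infinite persistence. We also find the sharp exponents for the number of adversarial and of random outliers that the distance between cycles tolerates.
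\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and Problem Statement}

Let $\XX_n$ consist of $n$ independent points with density $f$ on a closed $d$-dimensional manifold $\M\subseteq\RR^D$. One would like to describe the homology of $\M$ from $\XX_n$ by quantities that do not depend on the embedding and that survive contamination of the data. Fernández, Borghini, Mindlin and Groisman \cite{FBMG} proposed to use for this purpose the \textit{sample Fermat distance}, the least value of $\sum_i|x_{i+1}-x_i|^p$ over paths in $\XX_n$ with given endpoints. They proved that, after re-scaling, this metric space converges to $\M$ with a conformal metric determined by $f$. Its Vietoris--Rips persistence diagram therefore has an intrinsic limit.

Three issues remain. The limit diagram is guaranteed to show the homology of $\M$ only up to the convexity radius. Robustness is proved for well separated outliers and, over the whole range of scales, for $p$ of order $\log n$, while convergence is proved for fixed $p$. Finally, the density enters only through paths, so the method does not measure the area of a higher dimensional feature or find a preferred cycle that represents it.

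Our starting point is that the Fermat distance is itself a homological quantity. It is the cost of the cheapest $1$-chain with boundary $x+y$. If the sum over edges is replaced by a maximum, one obtains the scale at which the $0$-cycle $x+y$ dies in the Vietoris--Rips filtration. This suggests replacing the maximum by a sum of $p$-th powers in \textit{every} degree. A cycle is then born at its own cost and dies at the cost of its cheapest filling.

The problem is whether this construction has a limit, and whether the limit is intrinsic. This is a question of first passage percolation in which paths are replaced by $k$-dimensional surfaces of unrestricted topology. The arguments for paths do not apply. A path can be cut into pieces that are described by their endpoints, but the pieces of a surface have complicated boundaries that depend on the sample. In addition, the cost per unit of volume is bounded neither above nor below.

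\subsection{Contributions}

All coefficients are in $\ZZ_2$. For $1\le k<p$, the \textit{sample Fermat area} of a $k$-chain $c$ with vertices in $\XX_n$, and the \textit{population Fermat area} of a $k$-dimensional surface (a flat chain) $T\subseteq\M$, are
\[
A_n(c)=n^{(p-k)/d}\sum_{\sigma\in c}\diam(\sigma)^p,\qquad
\A(T)=\int_T f^{-(p-k)/d}\,d\mathcal H^k .
\]
We prove that $A_n$ converges variationally to $\mu_k\A$, for a constant $\mu_k=\mu(k,p,d)\in(0,\infty)$ and every $1\leq k\leq d$ (Theorem \ref{thm area}).

Let $\Cyc_n(s)$ be the set of $k$-cycles on $\XX_n$ with $A_n\le\mu_ks$, and let $\Cyc(s)$ be the set of flat $k$-cycles in $\M$ with $\A\le s$. In degree $0$ the area is the number of points. The distances $d_n$ and $d_{f,p}$ between two cycles are the least values of $A_n/\mu_{k+1}$ and of $\A$ over the chains that they bound. Our main result is the following (Theorem \ref{thm GH}).

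\begin{theorem*}
Let $\M$ be a smooth closed $d$-dimensional submanifold of $\RR^D$, and let $f$ be a continuous positive density. Let $0\le k\le d$ and $p>k+1$. Almost surely, for every $s>0$ outside a fixed countable set and every $t>0$,
\[
d_{GH}\Big(\big(\Cyc_n(s),\,d_n\wedge t\big),\big(\Cyc(s),\,d_{f,p}\wedge t\big)\Big)\longrightarrow 0 .
\]
\end{theorem*}

The case $k=0$, $s=1$ is the almost sure convergence proved in \cite{FBMG}, without the probability bound obtained there. The truncation at $t$ is needed because two cycles are at finite distance $d_{f,p}$ exactly when they are homologous. Thus the limit space displays the homology of $\M$ directly.

For $k\geq1$, let $\beta_n(s,t)$ be the largest number of cycles in $\Cyc_n(s)$ all of whose nonempty sums are at distance greater than $t$ from $0$. This is the Fermat version of a persistent Betti number. Let $a_1\le\dots\le a_b$ be the successive minima of $\A$ on $H_k(\M)$, where $b=\dim H_k(\M)$.

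\begin{corollary*}
Let $1\le k\le d$ and $p>k+1$. There is a finite intrinsic threshold $t_0(s)$ such that almost surely, for all $s\notin\{a_i\}$ and all $t>t_0(s)$,
\[
\beta_n(s,t)=\#\{i: a_i<s\}\qquad\text{for $n$ large enough.}
\]
Moreover, the sample cycles of least Fermat area in a homology class converge to the set of area-minimizing cycles of that class.
\end{corollary*}

There is no upper restriction on $t$, so in the limit the $i$-th class is born at $a_i$ and never dies. Our last result concerns outliers. It holds for fixed $p$ and assumes no separation (Theorem \ref{thm outliers}).

\begin{theorem*}
Let $0\leq k\leq d$ and $p>k+1$. Add to $\XX_n$ up to $n^{\gamma}$ arbitrary points and up to $n^{\gamma'}$ independent points with a bounded density on $\RR^D$. If
\[
\gamma<(k+1)/d\qquad\text{and}\qquad\gamma'<D/d,
\]
then the distances $d_n\wedge t$ between cycles of $\Cyc_n(s)$ change by $o(1)$, uniformly and almost surely. Both exponents are sharp. If $k\ge1$ and there are at most $n^\gamma$ outliers in total, with $\gamma<1/(d(p+k+1))$, then the cycle spaces and the numbers $\beta_n(s,t)$ of the contaminated sample have the limits stated above.
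\end{theorem*}

Since $D>d$, the random outliers in the first statement may outnumber the sample by a power of $n$.

\subsection{Related Work}

Power-weighted paths through a Poisson process were introduced by Howard and Newman \cite{HN}. Their limit for non-uniform samples was found in \cite{HDH,GJS}, and Gromov--Hausdorff convergence in \cite{FBMG}. Later work gives local rates \cite{GLMM}, studies the choice of $p$ under clutter \cite{CFG}, treats related conformal metrics \cite{TC,Tau}, and allows path-dependent costs \cite{GJW}. All of these results concern paths.

Random minimal surfaces have been studied mostly in codimension one, where they are cuts. See Kesten \cite{Kes} and Cerf and Théret \cite{CT} for lattices, and \cite{ACR,BP,GS} for interfaces on random point sets. The model of \cite{DEHP} allows any codimension, for surfaces that are graphs of functions. As far as we know, no limit theorem for the Fermat area was available for $k\ge2$, nor one for optimal $k$-cycles of a random point cloud with $2\le k\le d-2$.

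Optimal representatives of homology classes are a standard topic in computational topology \cite{CF,DHK}. The lexicographically optimal chains of \cite{CLV} are close in spirit to the case $p=\infty$. These works are algorithmic and do not study large sample limits.

Several ideas in our proofs come from elsewhere. The combination of a subadditive cell problem with a gluing estimate is the usual scheme of stochastic homogenization \cite{DM}. Lemma \ref{animals} is a greedy lattice animal estimate in the manner of \cite{CGGK}. Lemma \ref{subdivision} adapts the proof of excision in \cite[Proposition 2.21]{Hat} to the edgewise subdivision \cite{EG}.

\subsection{Structure of the Paper}

Section \ref{area} introduces the Fermat area and proves its convergence. In Section \ref{homology} we deduce the convergence of cycle spaces, the results on homology inference and the robustness to outliers. Section \ref{conclusions} lists some open questions. The technical lemmas are proved in Appendix \ref{proofs}.

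\section{Density-based Area Learning}\label{area}

From now on, $\M\subseteq\RR^D$ is a smooth closed submanifold of dimension $d\geq 1$ and $f\colon\M\to\RR_{>0}$ is a continuous density. The set $\XX_n$ consists of the first $n$ terms of an i.i.d.\ sequence with density $f$. We write $\pi$ for the nearest point projection onto $\M$, which is $2$-Lipschitz on a tubular neighborhood. We set
\[
\eps=n^{-1/d},\qquad \ell=\exp\sqrt{\log n}.
\]
Thus $\ell$ eventually exceeds every power of $\log n$, and every power of $\ell$ is $n^{o(1)}$. The letter $C$ denotes constants independent of $n$. Statements about sequences indexed by $n$ apply also to subsequences.

A \textit{$k$-simplex on} a set $X\subseteq\RR^D$ is any subset of $X$ with $k+1$ elements. A \textit{$k$-chain} $c$ is a finite set of $k$-simplices, and $\#c$ is their number. Chains are added modulo $2$, and all $0$-chains count as cycles. The \textit{components} of a chain are those of the graph formed by the edges of its simplices. A component is \textit{closed} if its boundary is zero. At most $\#\partial c$ components of $c$ are not closed.

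A map $g$ of the vertices induces a chain map, with the convention that a simplex with a repeated vertex is zero. If $z$ is a cycle and $g,g'$ are two such maps, then $gz+g'z$ is the boundary of the \textit{prism}
\[
\sum_{[v_0,\dots,v_k]\in z}\ \sum_{i=0}^k\,[gv_0,\dots,gv_i,g'v_i,\dots,g'v_k],
\]
where vertices are listed in lexicographic order.

The limit objects are compactly supported flat chains modulo $2$. We write $\Mass$ for the mass, $\|T\|$ for the mass measure, and
\[
\Fl(T)=\inf\{\Mass(R)+\Mass(S):T=R+\partial S\}
\]
for the flat norm in $\RR^D$. Convergence of flat chains always refers to $\Fl$. Replacing each simplex of $c$ by its convex hull gives a flat chain $\real{c}$, and $\partial\real{c}=\real{\partial c}$. We use the following standard facts; see \cite{Fle}, \cite[4.2.26, 4.4.6]{Fed} and \cite{W1,W2}.

\begin{enumerate}
\item[(F1)] Chains supported in a fixed ball with $\Mass(T)+\Mass(\partial T)\le C$ form a compact set. The integral of a positive continuous function against $\|T\|$ is lower semicontinuous in $T$.
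\item[(F2)] A $k$-chain of finite mass is a $k$-rectifiable set taken with multiplicity one, and $\|T\|$ is the restriction of the Hausdorff measure $\mathcal H^k$ to it.
\item[(F3)] Suppose that $T_n\to T$, that $\|T_n\|\le\nu_n$, and that $\nu_n$ converges weakly to a finite measure $\nu$. Then the restrictions satisfy $T_n\res U\to T\res U$ for every open set $U$ with $\nu(\partial U)=0$.
\item[(F4)] A $j$-cycle $Z$ with $j\ge1$ bounds a chain of mass at most $C\Mass(Z)^{(j+1)/j}$. A $j$-cycle of finite mass with $j\ge0$ and $\Fl(Z)\le1/2$ bounds a chain of mass at most $C\Fl(Z)$, supported within $C\Fl(Z)^{1/(j+1)}$ of $\spt Z$. (For the support, apply the lower density bound to a filling of least mass.)
\item[(F5)] If a cycle $Z$ of the cubical grid $\eps\ZZ^D$ bounds a flat chain $S$, then it bounds a cubical chain of mass at most $C(\Mass(S)+\eps\Mass(Z))$, supported within $C\eps$ of $\spt S$.
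\item[(F6)] The cycles of finite mass in $\M$, modulo those that bound a chain of finite mass in $\M$, form the group $H_k(\M)=H_k(\M;\ZZ_2)$.
\end{enumerate}

\begin{definition}
Let $1\le k<p$. The \textit{sample Fermat area} of a $k$-chain $c$ on $\RR^D$ and the \textit{population Fermat area} of a flat $k$-chain $T$ of finite mass in $\M$ are
\[
A_n(c)=\eps^{k-p}\sum_{\sigma\in c}\diam(\sigma)^p,\qquad \A(T)=\int f^{-(p-k)/d}\,d\|T\| .
\]
\end{definition}

If $g_\M$ is the Riemannian metric of $\M$, then $\A$ is the $k$-dimensional volume of the conformal metric $f^{-2(p-k)/(kd)}g_\M$. In particular it is intrinsic.

Very small simplices cost almost nothing in $A_n$, so we also use two quantities that count them:
\[
G(c)=\sum_{\sigma\in c}\big(1+\diam(\sigma)/\eps\big)^p,\qquad G^+(c)=G(c)+\ell\,\#c .
\]
For a $k$-chain with $1\le k<p$, both $A_n(c)$ and $\Mass(\real{c})$ are at most $\eps^kG(c)$. If $A_n(c)$ is bounded, then all simplices of $c$ have diameter $O(\eps^{1-k/p})$.

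\begin{definition}
A sequence of $(k-1)$-cycles $z_n$ on $\XX_n$ \textit{discretizes} a flat cycle $Z$ if $\real{z_n}\to Z$ and $\eps^kG^+(z_n)\to0$. A sequence of $k$-chains $c_n$ on $\XX_n$ is \textit{tame} if $\eps^kG(c_n)$ is bounded and $\eps^kG^+(\partial c_n)\to0$.
\end{definition}

\begin{theorem}\label{thm area}
Let $1\le k\le d$ and $p>k$. There is a constant $\mu_k=\mu(k,p,d)\in(0,\infty)$ such that the following holds almost surely.
\begin{enumerate}[\upshape(i)]
\item If $(c_n)$ is tame and $\real{c_n}\to T$, then $\liminf A_n(c_n)\ge\mu_k\A(T)$.
\item If $T$ is a $k$-chain of finite mass in $\M$ and $(z_n)$ discretizes $\partial T$, then there is a tame sequence with $\partial c_n=z_n$ for large $n$, $\real{c_n}\to T$ and $A_n(c_n)\to\mu_k\A(T)$.
\end{enumerate}
\end{theorem}

The proof rests on four auxiliary results, which are proved in Appendix \ref{proofs}. The first shows that small simplices cannot make a large connected chain cheap. We allow vertices outside the sample for later use.

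\begin{lemma}\label{coercive}
Let $1\le k<p$. Almost surely, for large $n$, the following holds. Let $c$ be a connected $k$-chain on $\RR^D$ with $m$ vertices outside $\XX_n$, and let $W=\eps^{-k}A_n(c)$. Then the vertices of $c$ lie on a tree of length at most $C\eps(W+\ell+m)$, and
\[
G(c)\le C(W+\ell)+Cm(m+\ell)^k .
\]
In particular, a $k$-chain $c$ on $\XX_n$ without closed components satisfies
\begin{equation}\label{eq coercive}
\eps^kG(c)\le CA_n(c)+C\eps^kG^+(\partial c).
\end{equation}
\end{lemma}

The second is the key estimate. A cycle of small flat norm has a cheap filling \textit{on the sample}. This holds for all cycles at once, including those that depend on the sample.

\begin{lemma}[Gluing]\label{gluing}
Let $1\le k\le d+1$ and $p>k$. There is $\eta_0>0$ such that almost surely, for large $n$, the following holds. If $z$ is a $(k-1)$-cycle on $\XX_n$ and
\[
\eta:=\eps^kG^+(z)+\Fl(\real{z})\le\eta_0,
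\]
then $z=\partial c$ for a chain $c$ on $\XX_n$ with $\eps^kG(c)\le C\eta$. The vertices of $c$ lie within $C\eta^{1/k}+o(1)$ of those of $z$, uniformly in $z$.
\end{lemma}

Next we treat almost flat pieces. Let $\delta$ range over the reciprocals of large integers. A \textit{$\delta$-chart of size $r\le\delta$} is a $C^1$ embedding $\varphi\colon[-1,2]^d\to\M$ such that
\[
(1-\delta)r|u-v|\le|\varphi(u)-\varphi(v)|\le(1+\delta)r|u-v|
\]
and $f$ varies by a factor at most $1+\delta$ on its image. Its \textit{tile} is the $k$-chain $T_\varphi=\varphi([0,1]^k\times\{0\})$. For small $\delta$, the image of $\varphi$ contains every point of $\M$ within $r/2$ of the tile. We fix a countable family $\Ch_\delta$ of $\delta$-charts that is dense among them, with respect to the $C^1$ norm and the size. Given a chart $\varphi$, let $\Psi_n(z)$ be the least value of $A_n$ over the chains on $\XX_n\cap\varphi([-1,2]^d)$ with boundary $z$.

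\begin{proposition}\label{tiles}
Let $1\le k\le d$ and $p>k$. There is $\mu_k=\mu(k,p,d)\in[0,\infty)$ with the following property. Almost surely, for every $\delta$ and $\varphi\in\Ch_\delta$, there are two sequences $z_n^{\pm}$ that discretize $\partial T_\varphi$, have their vertices within $o(1)$ of $T_\varphi$, and satisfy
\[
\limsup\Psi_n(z_n^-)\le(\mu_k+C\delta)\A(T_\varphi),\qquad
\liminf\Psi_n(z_n^+)\ge(\mu_k-C\delta)\A(T_\varphi).
\]
The constant $C$ does not depend on $\delta$ or $\varphi$.
\end{proposition}

\begin{lemma}\label{approximation}
Let $T$ be a $k$-chain of finite mass in $\M$, with $1\leq k\leq d$, and let $\nu$ be a finite measure on $\RR^D$. For each $\delta$ there are finitely many charts in $\Ch_\delta$, with sizes $r_i$ and tiles $T_i$, and open sets $U_i\supseteq T_i$ with disjoint closures, such that $U_i$ lies within $r_i/10$ of $T_i$, $\nu(\partial U_i)=0$, and
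\[
\sum_i\Fl(T\res U_i+T_i)+\|T\|\Big(\RR^D\smallsetminus\bigcup_iU_i\Big)+\Big|\A(T)-\sum_i\A(T_i)\Big|\le\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm area}]
(i) Tameness implies that $T$ has finite mass and is supported in $\M$. Let $\nu_n$ be the sum, over $\sigma\in c_n$, of the restrictions of $\mathcal H^k$ to the convex hull of $\sigma$. Pass to a subsequence that realizes the lower limit and along which $\nu_n$ converges weakly to a measure $\nu$. Apply Lemma \ref{approximation} and put $\eta_i=\Fl(T\res U_i+T_i)$.

We first cut out the part of $c_n$ near $T_i$. Let $\rho=C\eps^{1-k/p}$ bound the diameters of the simplices of $c_n$. For $u\in[0,\sqrt\rho]$, let $c_{n,i}$ consist of the simplices of $c_n$ whose vertices are all within $u$ of $U_i$. A simplex of $\partial c_{n,i}$ either belongs to $\partial c_n$ or is a face of a simplex of $c_n$ with vertices on both sides of the level $u$. A given simplex has this property for a set of levels of measure at most $\rho$. By averaging, we can choose $u$ so that
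\[
G^+(\partial c_{n,i})\le G^+(\partial c_n)+C\ell\sqrt\rho\,G(c_n)=o(\eps^{-k}).
\]
The mass of $\real{c_{n,i}}+\real{c_n}\res U_i$ is at most the $\nu_n$-measure of an $o(1)$-neighborhood of $\partial U_i$, which tends to $0$. So $\real{c_{n,i}}\to T\res U_i$ by (F3).

Let $z_n^+$ be given by Proposition \ref{tiles} for the tile $T_i$. The cycle $\partial c_{n,i}+z_n^+$ has flat norm at most $\eta_i+o(1)$. Let $\kappa>0$ be a small constant, independent of $i$ and $\delta$, and suppose first that $\eta_i\le\kappa r_i^k$. Lemma \ref{gluing} fills this cycle by a chain of area at most $C\eta_i+o(1)$, with vertices within $r_i/2$ of $T_i$. Its sum with $c_{n,i}$ competes in the definition of $\Psi_n(z_n^+)$. Hence
\[
\liminf A_n(c_{n,i})\ge(\mu_k-C\delta)\A(T_i)-C\eta_i .
\]
If $\eta_i>\kappa r_i^k$, the same inequality holds after increasing $C$, because its right hand side is then negative. For large $n$ the chains $c_{n,i}$ are disjoint subsets of $c_n$. We sum over $i$ and let $\delta\to0$.

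(ii) Apply Lemma \ref{approximation} with $\nu=0$. Note that $\sum_ir_i^k\le C(1+\Mass(T))$. For each tile, let $c_{n,i}$ attain $\Psi_n(z_n^-)$. By minimality it has no closed components, so \eqref{eq coercive} gives $\eps^kG(c_{n,i})\le Cr_i^k+o(1)$. Since $\partial\real{c_{n,i}}\to\partial T_i$, fact (F4) shows that $\real{c_{n,i}}+T_i$ is the sum of a chain of mass $o(1)$ and a cycle of mass at most $Cr_i^k$. By (F4) again, its flat norm is at most $Cr_i^{k+1}+o(1)$. Therefore $c_n^\delta=\sum_ic_{n,i}$ satisfies
\begin{align*}
\limsup A_n(c_n^\delta)&\le(\mu_k+C\delta)(\A(T)+\delta),\\
\limsup\Fl(\real{c_n^\delta}+T)&\le C\delta(1+\Mass(T)),\\
\limsup\eps^kG(c_n^\delta)&\le C(1+\Mass(T)),
\end{align*}
and $\eps^kG^+(\partial c_n^\delta)\to0$.

Letting $\delta\to0$ slowly with $n$, we obtain a tame sequence with $\real{c_n}\to T$ and $\limsup A_n(c_n)\le\mu_k\A(T)$. By Lemma \ref{gluing}, $\partial c_n+z_n$ bounds a chain $c_n'$ on $\XX_n$ with $\eps^kG(c_n')\to0$. The sequence $c_n+c_n'$ has boundary $z_n$ and the same properties, and its areas converge by (i).

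Finally, suppose that $\mu_k=0$. Apply (ii) to a tile $T$ and discard the closed components of $c_n$. By \eqref{eq coercive}, the cycles $\real{z_n}$ bound chains of mass $o(1)$. Hence $\partial T=0$, which is false.
\end{proof}

\section{Fermat-based Homology in All Degrees}\label{homology}

In this section $0\le k\le d$ and, unless otherwise stated, $p>k+1$. For $0$-chains we let $A_n$ and $\A$ be the number of points. We set $\mu_0=\mu_{d+1}=1$.

\subsection{Convergence of Cycle Spaces}

\begin{definition}
The \textit{sample Fermat distance} between $k$-cycles $z,z'$ on $\XX_n$ and the \textit{population Fermat distance} between $k$-cycles $Z,Z'$ of finite mass in $\M$ are
\begin{align*}
d_n(z,z')&=\inf\{A_n(w)/\mu_{k+1}:\ w\text{ is a chain on }\XX_n,\ \partial w=z+z'\},\\
d_{f,p}(Z,Z')&=\inf\{\A(S):\ S\text{ is a chain of finite mass in }\M,\ \partial S=Z+Z'\},
\end{align*}
with $\inf\emptyset=\infty$. We write $\Cyc_n(s)=\{z:A_n(z)\le\mu_ks\}$ and $\Cyc(s)=\{Z:\A(Z)\le s\}$.
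\end{definition}

For two points these are the distances studied in \cite{FBMG}. By (F6), $d_{f,p}(Z,Z')$ is finite exactly when $Z$ and $Z'$ are homologous. We always have $\Fl(Z+Z')\le Cd_{f,p}(Z,Z')$. Conversely, projecting the filling in (F4) onto $\M$ gives $d_{f,p}(Z,Z')\le C\Fl(Z+Z')$ when the flat norm is small. So $(\Cyc(s),d_{f,p}\wedge t)$ is a compact metric space, by (F1).

For $k\ge1$, call $s$ \textit{exceptional} if it is the area of a cycle that minimizes $\A$ among the cycles in some flat neighborhood of it. There are countably many such values, since each is the infimum of $\A$ over a member of a countable base of open sets. If $s$ is not exceptional, the cycles with $\A<s$ are dense in $\Cyc(s)$. For $k=0$ no value is exceptional.

\begin{theorem}\label{thm GH}
Almost surely, for every $s>0$ that is not exceptional and every $t>0$,
\[
d_{GH}\Big(\big(\Cyc_n(s),\,d_n\wedge t\big),\big(\Cyc(s),\,d_{f,p}\wedge t\big)\Big)\longrightarrow 0 .
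\]
\end{theorem}

A cycle of bounded area may have very many tiny components, so $\real{z_n}$ need not have bounded mass. We therefore write $z_n\rightsquigarrow Z$ if there are cycles $z_n^\circ$ on $\XX_n$ such that
\[
\eps^kG(z_n^\circ)=O(1),\qquad\real{z_n^\circ}\to Z,\qquad d_n(z_n,z_n^\circ)\to0 .
\]

\begin{proposition}\label{three}
The following holds almost surely.
\begin{enumerate}[\upshape(a)]
\item Every sequence of cycles with $A_n(z_n)\le\mu_ks+o(1)$ has a subsequence with $z_n\rightsquigarrow Z$ for some $Z\in\Cyc(s)$.
\item If $\A(Z)<s$, or if $k=0$ and $\A(Z)\le s$, then $z_n\rightsquigarrow Z$ for some $z_n\in\Cyc_n(s)$.
\item If $z_n\rightsquigarrow Z$ and $z_n'\rightsquigarrow Z'$, then $z_n+z_n'\rightsquigarrow Z+Z'$ and $d_n(z_n,z_n')\to d_{f,p}(Z,Z')$ in $[0,\infty]$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $k=0$, parts (a) and (b) hold because $\M$ is compact and $\XX_n$ becomes dense. For $k\ge1$, part (b) is Theorem \ref{thm area}(ii) with zero boundary.

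(a) Call a component $c$ of $z_n$ \textit{dust} if $\eps^{-k}A_n(c)\le\ell$, and let $z_n^\circ$ be the sum of the other components. By Lemma \ref{coercive}, $\eps^kG(z_n^\circ)\le CA_n(z_n)$, and each dust component has $G(c)\le C\ell$. So $c$ has at most $C\ell$ simplices, and its diameter is at most $C\ell$ times that of its largest simplex. The cone over $c$ from one of its vertices therefore has area at most $C\eps\ell^{p+1}A_n(c)$. Summing, we get
\begin{equation}\label{eq dust}
d_n(z_n,z_n^\circ)\le C\eps\ell^{p+1}A_n(z_n)\longrightarrow0 .
\end{equation}
By (F1), a subsequence of $\real{z_n^\circ}$ converges to a cycle $Z$ in $\M$. Theorem \ref{thm area}(i) gives $\A(Z)\le s$.

(c) The first claim is immediate. For the second, it suffices to show that $d_n(y_n,0)\to d_{f,p}(Z,0)$ whenever $\eps^kG(y_n)$ is bounded and $\real{y_n}\to Z$. Such a sequence discretizes $Z$, since $\eps^{k+1}G^+(y_n)\le C\eps\ell$.

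If $k<d$, Theorem \ref{thm area}(ii), applied to each chain with boundary $Z$, gives $\limsup d_n(y_n,0)\le d_{f,p}(Z,0)$. If $k=d$, the only $(k+1)$-chain of finite mass in $\M$ is zero. Then $d_{f,p}(Z,0)$ is finite only for $Z=0$, and the upper bound follows from Lemma \ref{gluing}.

For the lower bound, take a subsequence along which $d_n(y_n,0)$ has a finite limit, and let $w_n$ be optimal fillings. They have no closed components, so they are tame by \eqref{eq coercive}. By (F1), a further subsequence of $\real{w_n}$ converges to a chain $S$ in $\M$ with $\partial S=Z$. The limit of $d_n(y_n,0)$ is at least $\A(S)$, by Theorem \ref{thm area}(i) if $k<d$ and trivially if $k=d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm GH}]
Given $\eta>0$, choose a finite $\eta$-net $Z_1,\dots,Z_N$ of $\Cyc(s)$ made of cycles to which Proposition \ref{three}(b) applies. Choose $z_{n,i}\in\Cyc_n(s)$ with $z_{n,i}\rightsquigarrow Z_i$. By (c), the truncated distances between the $z_{n,i}$ converge to those between the $Z_i$. For large $n$ the $z_{n,i}$ form a $2\eta$-net of $\Cyc_n(s)$. Otherwise (a) and (c) would produce a cycle of $\Cyc(s)$ at distance at least $2\eta$ from every $Z_i$. So the upper limit of the Gromov--Hausdorff distance is at most $3\eta$.
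\end{proof}

\subsection{Homology Inference}

Let $k\ge1$ and $b=\dim H_k(\M)$. For $\alpha\in H_k(\M)$, let $a(\alpha)$ be the least area $\A(Z)$ of a cycle in $\alpha$. It is attained, by (F1). For $1\le i\le b$, let $a_i$ be the least $s$ such that the classes with $a(\alpha)\le s$ span a space of dimension at least $i$. Put
\[
t_0(s)=\sup\{d_{f,p}(Z,0):\ Z\in\Cyc((b+1)s)\text{ is null-homologous}\}.
\]
This number is finite by compactness. All these quantities depend only on $p$, $f$ and the Riemannian manifold $\M$.

\begin{definition}
The \textit{Fermat persistent Betti number} $\beta_n(s,t)$ is the largest $j$ for which there are $z_1,\dots,z_j\in\Cyc_n(s)$ with $d_n(\sum_{i\in I}z_i,0)>t$ for every nonempty $I\subseteq\{1,\dots,j\}$.
\end{definition}

If the cost of a chain is taken to be the largest diameter of its simplices, the same definition gives the rank of $H_k(\Rips_s(\XX_n))\to H_k(\Rips_t(\XX_n))$ for $s\le t$.

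\begin{corollary}\label{betti}
Almost surely, for all $s>0$ with $s\notin\{a_1,\dots,a_b\}$ and all $t>t_0(s)$, we have $\beta_n(s,t)=\#\{i:a_i<s\}$ for $n$ large enough.
\end{corollary}

\begin{proof}
Let $j=\#\{i:a_i<s\}$. There are $j$ cycles of area less than $s$ with independent classes. Approximate them using Proposition \ref{three}(b). By (c), the distance from each nonempty sum to $0$ tends to infinity. So $\beta_n(s,t)\ge j$ for large $n$.

Suppose that $\beta_n(s,t)\ge j+1$ infinitely often. By (a), along a subsequence, $j+1$ cycles as in the definition have limits in $\Cyc(s)$. The classes of these limits are linearly dependent. Hence some nonempty sum of the limits is null-homologous, and it has area at most $(b+1)s$. By (c), the corresponding sum of sample cycles is within $t_0(s)+o(1)<t$ of $0$, a contradiction.
\end{proof}

We can also locate the classes. Fix $r>0$ smaller than the reach of $\M$. Every cycle $z$ of the Euclidean complex $\Rips_r(\XX_n)$ determines a class in $H_k(\M)$, namely that of the projection of $\real{z}$ by $\pi$.

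\begin{corollary}\label{optimal}
Let $1\le k\le d$ and $p>k$. For $\alpha\in H_k(\M)$, let $z_n$ minimize $A_n$ among the cycles of $\Rips_r(\XX_n)$ with class $\alpha$. Almost surely $A_n(z_n)\to\mu_ka(\alpha)$, and the flat distance from $\real{z_n}$ to the set of minimizers of $\A$ in $\alpha$ tends to $0$.
\end{corollary}

\begin{proof}
If a tame sequence of cycles converges to $Z$, then its terms eventually lie in $\Rips_r(\XX_n)$ and, by (F4), have the class of $Z$. So Theorem \ref{thm area}(ii) shows that $z_n$ exists for large $n$ and that $\limsup A_n(z_n)\le\mu_ka(\alpha)$. A dust component has diameter at most $C\ell\eps$, so its class is zero. By minimality $z_n$ has no dust, and hence it is tame. By (F1), every subsequence of $\real{z_n}$ has a limit point $Z$. It lies in $\alpha$, and Theorem \ref{thm area}(i) gives $\mu_k\A(Z)\le\liminf A_n(z_n)$ along the corresponding subsequence. Both claims follow.
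\end{proof}

\begin{example}[Product of spheres]
Let $\M$ be the product of two round $2$-spheres of radii $r_1\le r_2$, with the uniform density, and let $k=2$ and $p>3$. A cycle whose class has a nonzero $i$-th coordinate projects onto the $i$-th factor. It follows that $a_i=4\pi r_i^2\,\Vol(\M)^{(p-2)/4}$. By Corollary \ref{betti}, the sample detects two features, born at these values and with infinite persistence in the limit. In the Vietoris--Rips filtration of $\M$ with the Fermat distance between points, the class of the first sphere is already dead when the parameter reaches the diameter of that sphere.
\end{example}

\subsection{Robustness to Outliers}

Given a finite set $Y_n\subseteq\RR^D$, let $d_n^Y$ be defined as $d_n$, with chains on $\XX_n\cup Y_n$ and the same scaling. Clearly $d_n^Y\le d_n$ for cycles on $\XX_n$.

\begin{theorem}\label{thm outliers}
Each of the following holds almost surely.
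\begin{enumerate}[\upshape(a)]
\item Let $Y_n=Y_n'\cup Y_n''$. Here $Y_n'$ is any set of at most $n^\gamma$ points, possibly depending on the rest of the data, and $Y_n''$ consists of at most $n^{\gamma'}$ independent points with a fixed bounded density on $\RR^D$. If $\gamma<(k+1)/d$ and $\gamma'<D/d$, then for all $s,t>0$
\[
\sup_{z,z'\in\Cyc_n(s)}\big|d_n^Y(z,z')\wedge t-d_n(z,z')\wedge t\big|\longrightarrow0 .
\]
\item Let $k\ge1$ and let $Y_n$ be any set of at most $n^\gamma$ points, with $\gamma<1/(d(p+k+1))$. Then Theorem \ref{thm GH} and Corollary \ref{betti} remain true when all cycles and fillings are taken on $\XX_n\cup Y_n$.
\end{enumerate}
\end{theorem}

Part (a) says that the outliers do not destroy features of the sample. Under its hypotheses they may still form cycles of their own. Part (b) rules this out for a smaller number of outliers. Both parts use the following lemma, proved in Appendix \ref{proofs}.

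\begin{lemma}\label{elimination}
Let $1\le j\le d+1$, $p>j$ and $\gamma<j/d$. The following holds almost surely. Let $w_n$ be $j$-chains of bounded area with at most $n^\gamma$ vertices outside $\XX_n$. Suppose that $\partial w_n$ is a chain on $\XX_n$ with $G(\partial w_n)=O(\eps^{1-j})$. Then there are $\rho_n\in[\eps\ell,\eps\ell^2]$ and chains $c_n'$ on $\XX_n$ such that, for large $n$,
\[
\partial(c_n+c_n')=\partial w_n,\qquad\eps^jG(c_n')\to0,
\]
where $c_n$ consists of the simplices of $w_n$ that lie on $\XX_n$ and have diameter at most $\rho_n$. In particular $A_n(c_n+c_n')\le A_n(w_n)+o(1)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm outliers}]
(a) Choose $\kappa>0$ with $\gamma'+\kappa D<D/d$. The set of $(v_1,\dots,v_{m-1})\in(\RR^D)^{m-1}$ with $\sum|v_i|\le2ma$ has volume at most $e^{2m}(Ca^D)^{m-1}$, as one sees by integrating $\prod e^{-|v_i|/a}$. So the expected number of paths through $m\geq2$ distinct points of $Y_n''$ with length at most $2mn^\kappa\eps$ is at most
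\[
n^{\gamma'}\big(Cn^{\gamma'+\kappa D-D/d}\big)^{m-1}.
\]
The points of a tree can be visited by a path of at most twice its length. By the Borel--Cantelli lemma, for large $n$, every tree of length $L\eps$ contains at most $n^{-\kappa}L+\log^2n$ points of $Y_n''$.

By \eqref{eq dust}, it suffices to consider cycles $y_n$ on $\XX_n$ with $\eps^kG(y_n)$ bounded and $d_n^Y(y_n,0)\le t$, and to prove that $d_n(y_n,0)\le d_n^Y(y_n,0)+o(1)$. Let $w_n$ be an optimal filling on $\XX_n\cup Y_n$. It has at most $\#y_n=O(\eps^{-k})$ components. Consider one of area $\eps^{k+1}W$ with $m$ vertices outside $\XX_n$, of which $m'$ lie in $Y_n'$. By Lemma \ref{coercive} and the previous paragraph,
\[
m\le m'+Cn^{-\kappa}(W+\ell+m)+\log^2n ,
\]
and so $m\le2m'+Cn^{-\kappa}W+C\ell$. Summing over the components, the number of vertices of $w_n$ outside $\XX_n$ is at most
\[
2n^\gamma+Cn^{-\kappa}\eps^{-k-1}+C\ell\eps^{-k}.
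\]
This is smaller than $n^{(k+1)/d}$ by a power of $n$. Lemma \ref{elimination} with $j=k+1$ gives the claim.

(b) Define $\rightsquigarrow$ for cycles on $\XX_n\cup Y_n$ as before, with $d_n^Y$ in place of $d_n$. The proofs of Theorem \ref{thm GH} and Corollary \ref{betti} use only Proposition \ref{three}. Its part (b) is unchanged, and its part (c) follows from what we have just proved. For its part (a), it is enough to show that a cycle $z$ of bounded area on $\XX_n\cup Y_n$ is within $o(1)$ of a cycle $z'$ on $\XX_n$ with $A_n(z')\le A_n(z)+o(1)$.

Let $m=n^\gamma$. Components without outliers can be left as they are, so we assume that each component contains one. Then $G(z)=O(\eps^{-k})$ by Lemma \ref{coercive}. Let $z'=c_n+c_n'$ be given by Lemma \ref{elimination} with $j=k$. The chain $z+z'$ is the sum of three parts:
\begin{itemize}
\item the chain $c_n'$;
\item simplices of $z$ of diameter greater than $\eps\ell$, whose total volume is at most $\ell^{k-p}A_n(z)$;
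\item at most $m^{k+1}\ell^C$ simplices of diameter at most $\eps\ell^2$ that contain an outlier.
\end{itemize}
The last count uses the bound on the number of sample points per grid cube in Lemma \ref{animals}. Hence $\Mass(\real{z+z'})\to0$.

Now define a map $g$ on the vertices of $z$. On a component that meets $\XX_n$, send each vertex to a nearest sample point. Collapse every other component to one of its vertices. Then $gz$ is a cycle on $\XX_n$. The vertices of a simplex $\sigma$ that meets $\XX_n$ move by at most $\diam\sigma$. There are at most $m^{k+1}$ other simplices, and their vertices move by at most $m$ times the largest diameter of a simplex of $z$. So the prism $P$ between $z$ and $gz$ satisfies
\[
G(P)+G^+(gz)\le C\ell m^{p+k+1}G(z)=o(\eps^{-k-1}).
\]
It follows that $d_n^Y(z,gz)\to0$ and $\Fl(\real{gz+z'})\to0$. Lemma \ref{gluing}, in degree $k+1$, gives $d_n(gz,z')\to0$.
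\end{proof}

\begin{remark}[Sharpness]
Neither exponent in part (a) can be increased. Let $z_n$ be sample cycles with $\eps^kG(z_n)$ bounded that converge to a nonzero cycle, with an even number of points if $k=0$. Then $d_n(z_n,0)$ stays away from $0$.

Carry out the first two steps of the proof of Lemma \ref{gluing} with the finer mesh $\eps'=n^{-\kappa}\eps$, and fill the resulting cubical cycle by applying (F5) to a cone. This gives a filling of $z_n$ with $O(\eps'^{-k-1})$ new vertices and area
\[
O\big(\eps+(\eps'/\eps)^{p-k-1}\big)=o(1).
\]
If $\gamma>(k+1)/d$ and $\kappa$ is small, an adversary can supply these vertices. If $\gamma'>D/d$ and $\kappa$ is small, then $n^{\gamma'}$ uniform points in a ball containing $\M$ in its interior are eventually $\eps'$-dense in it, and the new vertices can be moved to them. In both cases $d_n^Y(z_n,0)\to0$.
\end{remark}

\subsection{Computational Complexity}

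Computing $d_n$ amounts to finding a solution of least weight of a linear system over $\ZZ_2$. For $d_n\wedge t$, only simplices of diameter $O(n^{-(p-k-1)/(pd)})$ are needed. In degree $0$ this is a shortest path and matching problem, which takes polynomial time. For general complexes, finding optimal homologous cycles over $\ZZ_2$ is NP-hard \cite{CF}, and we do not claim an efficient algorithm in higher degrees.

\section{Conclusions and Future Work}\label{conclusions}

The sample Fermat distance is the degree zero part of a construction that converges in every degree. Its limit is intrinsic, it separates homology classes by an infinite distance, and it selects area-minimizing representatives. For fixed $p$, its distances tolerate polynomially many adversarial outliers, and random outliers that outnumber the sample.

Several questions remain open. We have no rate of convergence, since the proof of Theorem \ref{thm area} relies on rectifiability. We do not expect the exponent in Theorem \ref{thm outliers}(b) to be optimal. With real coefficients the optimal chains could be found by linear programming, but flat chains of finite mass need not be rectifiable, and the limit would have to be identified by another method.

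\appendix
\section{Proof of Auxiliary Results}\label{proofs}

\subsection{Regularity of the Sample}

Divide $\RR^D$ into the half-open cubes of the grid $\eps\ZZ^D$. There are $O(n)$ cubes that meet $\M$. For such a cube put
\[
\omega(Q)=1+\dist(Q,\XX_n)/\eps+\#(\XX_n\cap Q).
\]
This weight is large near holes and near clusters of the sample.

\begin{lemma}\label{animals}
For every $a\ge1$ there is $C_a$ such that almost surely, for large $n$, we have $\omega\le\log^2n$ and, for every polygonal tree in $\RR^D$ of length $L\eps$,
\[
\sum_Q\omega(Q)^a\le C_a(L+\ell).
\]
The sum is over the cubes that meet both $\M$ and the tree.
\end{lemma}

\begin{proof}
Let $r_0$ be a large constant and let $r$ be an integer with $r_0\le r\le\log^2n$. Call $Q$ \textit{$r$-bad} if $\omega(Q)>r$. Then either $Q$ contains more than $r/3$ sample points, or a ball of radius $r\eps/3$ centered at a fixed point of $Q\cap\M$ contains none. Such a ball has probability at least $r/(Cn)$.

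Fix $m$ cubes at mutual distance at least $r\eps$. If all are $r$-bad, then either at least $m/2$ of the corresponding disjoint balls are empty, or the cubes contain at least $mr/6$ points in total. The expected number of points in them is at most $Cm$. So the probability that all are $r$-bad is at most
\[
2^me^{-mr/C}+e^{Cm-mr/6}\le e^{-\kappa mr}
\]
for a constant $\kappa>0$. Taking $m=1$ and $r=\lfloor\log^2n\rfloor$ proves the first claim.

If $m$ cubes meet a tree with $L\le mr^{a+D+2}$, they can be ordered so that the steps between their centers have total length at most $C\eps mr^{a+D+2}$. There are at most $Cn(Cr^{a+D+2})^{Dm}$ such sequences. For large $r_0$, the probability that one of them consists of $r$-bad cubes at mutual distance at least $r\eps$ is thus at most $Cne^{-m}$. We sum over $m\ge\log^2n$ and over $r$, and apply the Borel--Cantelli lemma.

Hence, for large $n$, any such separated family of $r$-bad cubes meeting a tree of length $L\eps$ has at most $Lr^{-a-D-2}+\log^2n$ members. The number of all $r$-bad cubes meeting the tree is at most $Cr^D$ times this bound. The tree meets at most $C(L+1)$ cubes, so
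\begin{align*}
\sum_Q\omega(Q)^a&\le Cr_0^a(L+1)+C\sum_{r_0\le r\le\log^2n}(r+1)^ar^D\big(Lr^{-a-D-2}+\log^2n\big)\\
&\le C_a(L+\ell).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{coercive}]
Let $N$ be the number of vertices of $c$. Take a spanning tree made of edges of its simplices, and let $L\eps$ be its length. Lemma \ref{animals} gives $N\le C_1(L+\ell)+m$. Each simplex contains at most $k$ edges of the tree, and $x\le u+u^{1-p}x^p$ for all $x,u>0$. So
\[
L\le uN+ku^{1-p}W .
\]
With $u=1/(2C_1)$ we get $L\le C(W+\ell+m)$.

The simplices of diameter greater than $\eps$ contribute at most $2^pW$ to $G(c)$, and each of the others contributes at most $2^p$. Among the latter, at most $m(m+C\log^2n)^k$ have a vertex outside $\XX_n$. Assign each remaining one to a cube $Q$ of largest weight among those containing its vertices. At most $C\omega(Q)^{k+1}$ simplices are assigned to $Q$. By Lemma \ref{animals}, there are at most $C(L+\ell)$ in total. This proves the bound on $G(c)$. Summing it over at most $\#\partial c$ components gives \eqref{eq coercive}.
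\end{proof}

Define $q\colon\M\to\XX_n$ as follows. It fixes $\XX_n$, and it sends all other points of $\M\cap Q$ to one sample point nearest to $Q$. It moves the points of $Q$ by at most $C\eps\omega(Q)$.

\begin{lemma}\label{projection}
Let $k\geq1$. Almost surely, for large $n$, every connected $k$-chain $h$ on $\M$ satisfies $G(qh)\le C(G(h)+\ell)$.
\end{lemma}

\begin{proof}
Assign each $\sigma\in h$ to a cube $Q$ of largest weight among those containing its vertices. Then $\diam(q\sigma)\le\diam\sigma+C\eps\omega(Q)$. The simplices with $\diam\sigma\ge\eps\omega(Q)$ contribute at most $CG(h)$.

The vertices of any other simplex assigned to $Q$ lie in cubes within $\eps\omega(Q)$ of $Q$ and of weight at most $\omega(Q)$. On these cubes $q$ takes at most $C\omega(Q)^{D+1}$ values. So these simplices have at most $C\omega(Q)^{(D+1)(k+1)}$ distinct images. Each image occurs at most once in $qh$ and contributes at most $C\omega(Q)^p$. The vertices of $h$ lie on a tree of length at most $k\eps G(h)$, and Lemma \ref{animals} completes the proof.
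\end{proof}

\subsection{Subdivision and Gluing}

\begin{lemma}\label{subdivision}
For every $\rho>0$ there are a chain map $\mathsf S$ and an operator $\mathsf H$ on the chains on $\RR^D$ with $\partial\mathsf H+\mathsf H\partial=\mathrm{id}+\mathsf S$ and $\real{\mathsf Sc}=\real{c}$. For a $j$-simplex $\sigma$ with $j<p$, the vertices of $\mathsf S\sigma$ and $\mathsf H\sigma$ lie in its convex hull, and:
\begin{itemize}
\item if $\diam\sigma\le\rho$, then $\mathsf S\sigma=\sigma$ and $\mathsf H\sigma=0$;
\item otherwise, $\mathsf S\sigma$ and $\mathsf H\sigma$ have at most $C(\diam\sigma/\rho)^j$ simplices, those of $\mathsf S\sigma$ have diameter at most $C\rho$, and
\[
\sum_{\tau\in\mathsf H\sigma}(\rho+\diam\tau)^p\le C(\diam\sigma)^p .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Order the vertices of $\sigma$ lexicographically, and view it as an affine image of $\{1\ge t_1\ge\dots\ge t_j\ge0\}$. The hyperplanes $t_a\in2^{-i}\ZZ$ and $t_a-t_{a'}\in2^{-i}\ZZ$ cut this model into $2^{ij}$ simplices. This is the edgewise subdivision \cite{EG}. It is compatible with faces, so it defines a chain map $\mathsf E_i$, with $\mathsf E_0=\mathrm{id}$.

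Level $i+1$ refines level $i$. For a simplex $\tau$ of level $i$ in the model, with subdivision $\tau'$, define inductively $\mathsf T\tau$ as the cone over $\tau+\tau'+\mathsf T\partial\tau$ from the barycenter of $\tau$. Summing over the top dimensional $\tau$ gives operators $\mathsf T_i$ with $\partial\mathsf T_i+\mathsf T_i\partial=\mathsf E_i+\mathsf E_{i+1}$. Both $\mathsf E_i\sigma$ and $\mathsf T_i\sigma$ have at most $C2^{ij}$ simplices, of diameter at most $C2^{-i}\diam\sigma$.

Let $i(\sigma)$ be the least $i\ge0$ with $2^{-i}\diam\sigma\le\rho$. Put $\mathsf H\sigma=\sum_{i<i(\sigma)}\mathsf T_i\sigma$ and $\mathsf S=\mathrm{id}+\partial\mathsf H+\mathsf H\partial$. Then
\[
\mathsf S\sigma=\mathsf E_{i(\sigma)}\sigma+\sum_{\tau\in\partial\sigma}\ \sum_{i(\tau)\le i<i(\sigma)}\mathsf T_i\tau .
\]
The bounds follow by summing geometric series, the last one because $p>j$. Finally, $\real{\mathsf H\sigma}$ is a polyhedral $(j+1)$-chain inside a $j$-dimensional set, so it vanishes. Hence $\real{\mathsf Sc}=\real{c}$.
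\end{proof}

\begin{proof}[Proof of Lemma \ref{gluing}]
\textit{Step 1.} Apply Lemma \ref{subdivision} with $\rho=\eps$. Then $z+\mathsf Sz=\partial\mathsf Hz$ and $G(\mathsf Hz)+G(\mathsf Sz)\le CG(z)$. The simplices of $\mathsf Sz$ have diameter at most $C\eps$. The new vertices lie within $C\eps^{1-k/p}$ of those of $z$.

\textit{Step 2.} We move $\mathsf Sz$ to the grid. Cubical chains are regarded as chains on $\eps\ZZ^D$ through the standard (Freudenthal) triangulation. For a simplex $\sigma$ of diameter at most $C\eps$, let $B(\sigma)$ be the smallest product of closed intervals with endpoints in $\eps\ZZ$ that contains it. This box is contractible, has boundedly many cells, and contains the boxes of the faces of $\sigma$.

For a vertex $v$, let $\Gamma v$ be a corner of $B(v)$. Inductively, choose a cubical chain $\Gamma\sigma$ in $B(\sigma)$ with $\partial\Gamma\sigma=\Gamma\partial\sigma$. Let $\mathsf H'\sigma$ be the cone over $\sigma+\Gamma\sigma+\mathsf H'\partial\sigma$ from a vertex of $\sigma$. Both chains have boundedly many simplices, all in $B(\sigma)$. So $z'=\Gamma\mathsf Sz$ is a cubical cycle with
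\[
\mathsf Sz+z'=\partial\mathsf H'\mathsf Sz,\qquad G(z')+G(\mathsf H'\mathsf Sz)\le CG(z).
\]

\textit{Step 3.} It follows that $\Fl(\real{z'})+\eps\Mass(\real{z'})\le C\eta$. By (F4) and (F5), $z'$ bounds a cubical chain $y$ of mass at most $C\eta$, within $C\eta^{1/k}+C\eps$ of $z'$. The chain $h=\mathsf Hz+\mathsf H'\mathsf Sz+y$ has boundary $z$ and satisfies $\eps^kG(h)\le C\eta$.

\textit{Step 4.} If $\eta_0$ is small, $h$ lies in the neighborhood of $\M$ where $\pi$ is $2$-Lipschitz. Apply $\pi$ to its vertices and discard the closed components. The result $h'$ is a chain on $\M$ with boundary $z$, at most $\#z$ components, and $G(h')\le2^pG(h)$. Put $c=qh'$. Then $\partial c=z$, and Lemma \ref{projection}, applied to each component, gives
\[
\eps^kG(c)\le C\eps^k\big(G(h')+\ell\,\#z\big)\le C\eta .
\]
The statement about the vertices holds because $\pi$ fixes the vertices of $z$ and $q$ moves points by at most $C\eps\log^2n$.
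\end{proof}

\begin{proof}[Proof of Lemma \ref{elimination}]
We drop the index $n$ and write $y=\partial w$. Let $\theta=\log\ell$. The intervals $(\rho,\theta\rho]$ with $\rho=\eps\ell\theta^i\le\eps\ell^2$, $i\geq0$, are disjoint, and their number tends to infinity. So we can choose $\rho$ such that the simplices of $w$ with diameter in $(\rho,\theta\rho]$ have total area $o(1)$.

Write $w=c+w^{(1)}+w^{(2)}$, where $w^{(2)}$ consists of the simplices of diameter greater than $\rho$. Each simplex of $w^{(1)}$ has a vertex outside $\XX_n$. With $\mathsf S$ as in Lemma \ref{subdivision}, we have $\mathsf Sw=c+w^{(1)}+\mathsf Sw^{(2)}$. Since $(\rho/\eps)^p\ge\ell$,
\[
\eps^jG^+(\mathsf Sw^{(2)})\le C\sum_{\sigma\in w^{(2)}}\Big(\frac{\rho}{\diam\sigma}\Big)^{p-j}A_n(\sigma)\le o(1)+C\theta^{j-p}A_n(w)\longrightarrow0 .
\]

Let $g$ fix $\XX_n$ and round every other point to $\eps\ZZ^D$. A ball of radius $C\rho$ contains at most $\ell^C$ grid points and sample points. Hence $G^+(gw^{(1)})\le n^\gamma\ell^C$, and the chain $e=g(w^{(1)}+\mathsf Sw^{(2)})$ satisfies $\eps^jG^+(e)\to0$. Moreover
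\[
\partial c=g\mathsf Sy+\partial e .
\]
The cycle $\mathsf Sy$ has $O(\eps^{1-j})$ simplices, of diameter at most $C\rho$. So $g\mathsf Sy$ and the prism $P$ between $\mathsf Sy$ and $g\mathsf Sy$ both have $\eps^jG^+\le\eps\ell^C$. It follows that $\eps^jG^+(\partial c+y)\to0$. Also $\real{\partial c+y}=\partial\real{e+P}$ has flat norm $o(1)$. Lemma \ref{gluing} provides a chain $c'$ on $\XX_n$ with boundary $\partial c+y$ and $\eps^jG(c')\to0$.
\end{proof}

\subsection{The Constant $\mu_k$ and the Tiles}

Let $1\le k\le d$ and $p>k$. Let $\Pi$ be a Poisson process of intensity $1$ on $\RR^d$, and let $q_\Pi(v)$ be its nearest point to $v$. For a positive integer $L$, let $K_L$ be the standard triangulation of $[0,L]^k\times\{0\}$ with vertices in $\ZZ^d$, regarded as a chain. Let $\Phi_L=\Phi_L(\Pi)$ be the least value of $\sum_{\sigma\in c}\diam(\sigma)^p$ over the $k$-chains $c$ with $\partial c=q_\Pi\partial K_L$. We allow as vertices the points of $\Pi\cap[-L,2L]^d$ and the images under $q_\Pi$ of the vertices of $K_L$. The chain $q_\Pi K_L$ is allowed, so $\EE\Phi_L\le CL^k$. Define
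\[
\mu_k=\inf_L\ \EE\Phi_L/L^k .
\]
Let $E_L$ be the event that every cube of side $\log^2L$ in $[-L,2L]^d$ contains at least $2$ and at most $\log^{2d+2}L$ points of $\Pi$. The probability of its complement decays faster than any power of $L$.

\begin{lemma}\label{cell}
There is $\kappa>0$ such that, for every $\delta>0$ and all large $L$,
\[
\PP\big(|\Phi_L/L^k-\mu_k|>\delta\big)\le L^{-\kappa}.
\]
\end{lemma}

\begin{proof}
Fix $L_0\le L$ and pack $[0,L]^k$ with translates of $[0,L_0]^k$. Take an optimal chain for each translate, and apply $q_\Pi$ to the remaining unit cubes. The sum is allowed for $\Phi_L$. Hence $\EE\Phi_L\le(L/L_0)^k\,\EE\Phi_{L_0}+CL_0L^{k-1}$, and $\EE\Phi_L/L^k\to\mu_k$.

It remains to bound the variance. The Poincaré inequality for the Poisson process and the Mecke equation \cite[Theorems 18.7 and 4.1]{LP} give
\[
\Var\Phi_L\le\EE\sum_{x\in\Pi}\big(\Phi_L(\Pi\smallsetminus x)-\Phi_L(\Pi)\big)^2 .
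\]
Only allowed vertices $x$ contribute. Both values of $\Phi_L$ are at most $C\sum_v(1+R_v)^p$, where $R_v$ is the distance from the vertex $v$ of $K_L$ to its second nearest point in $\Pi$. By the Cauchy--Schwarz inequality, the complement of $E_L$ contributes $o(1)$.

Assume $E_L$ and put $\rho=\log^2L$. All allowed vertices lie in $[-L,2L]^d$, and $\Phi_L\le\rho^CL^k$. Let $c$ be optimal. Given an allowed vertex $x$, let $x'$ be the nearest other one. Then $|x-x'|\le\sqrt d\rho$, and $|x-x'|\le\diam\sigma$ whenever $x\in\sigma\in c$. So replacing $x$ by $x'$ increases the cost of $c$ by at most
\[
\Delta_x=C\sum_{\sigma\in c,\ \sigma\ni x}\min(\rho,\diam\sigma)\,(\diam\sigma)^{p-1}.
\]
The prescribed boundary is affected only if $x=q_\Pi(v)$ for a vertex $v$ of $\partial K_L$. There are $O(L^{k-1})$ such points. For each of them, a prism of cost at most $\rho^C$ corrects the boundary, whether we pass from $\Pi$ to $\Pi\smallsetminus x$ or back. Thus
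\[
\sum_{x\in\Pi}\big(\Phi_L(\Pi\smallsetminus x)-\Phi_L(\Pi)\big)^2\le2\sum_x\Delta_x^2+\rho^CL^{k-1}.
\]

We have $\sum_x\Delta_x\le C\Phi_L$. For $R\ge\rho$, at most $R^C$ simplices of diameter at most $R$ contain $x$. Therefore $\Delta_x\le R^C+C\rho\Phi_L/R$. Taking $R=L^a$ with $a>0$ small gives $\max_x\Delta_x\le\rho^CL^{k-a}$. So $\Var\Phi_L\le\rho^CL^{2k-a}$, and Chebyshev's inequality applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tiles}]
There are countably many charts, so we may fix $\varphi\in\Ch_\delta$, of size $r$. Let
\[
n_j=\lceil(1+\delta)^j\rceil,\qquad L^\pm=\big\lfloor(1\pm C\delta)\,r\,(n_jf(\varphi(0)))^{1/d}\big\rfloor .
\]
In the coordinates of the chart, a sample point has density $(1+O(\delta))r^df(\varphi(0))$. Compare $n_j$ and $n_{j+1}$ with Poisson variables of means $(1-\delta)n_j$ and $(1+\delta)n_{j+1}$, and use thinning and superposition. On an enlarged probability space we obtain Poisson processes $\Pi^\pm$ of intensity $1$ such that, inside $[-1,2]^d$,
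\[
\Pi^-/L^-\subseteq\varphi^{-1}(\XX_n)\subseteq\Pi^+/L^+\qquad\text{for all }n_j\le n<n_{j+1},
\]
except with probability exponentially small in $n_j$. The numbers $L^\pm$ grow geometrically in $j$. By Lemma \ref{cell} and the Borel--Cantelli lemma, almost surely, for large $j$, these inclusions hold, the events $E_{L^\pm}$ hold, and $|\Phi_{L^\pm}(\Pi^\pm)/(L^\pm)^k-\mu_k|\le\delta$.

For $n_j\le n<n_{j+1}$, send each vertex $v$ of $\partial K_{L^\pm}$ to the image under $\varphi$ of the point of $\Pi^-/L^-$ nearest to $v/L^\pm$. Let $z_n^\pm$ be the resulting cycle on $\XX_n$. It has $O(\eps^{1-k})$ simplices, and the image of $v$ is within $O(\eps\log^2n)$ of $\varphi(v/L^\pm)$. So $\eps^kG^+(z_n^\pm)\to0$. A prism of mass $o(1)$ joins $\real{z_n^\pm}$ to the piecewise linear interpolation of $\varphi$ on $\partial K_{L^\pm}/L^\pm$, and this interpolation converges to $\partial T_\varphi$. Thus $z_n^\pm$ discretizes $\partial T_\varphi$.

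The map $v\mapsto\varphi(v/L^\pm)$ multiplies distances by $(1+O(\delta))r/L^\pm$. So a chain of cost $u\,(L^\pm)^k$ corresponds to a chain of Fermat area
\[
(1+O(\delta))\,u\,\eps^{k-p}r^p(L^\pm)^{k-p}=(1+O(\delta))\,u\,\A(T_\varphi).
\]
The image of an optimal chain for $\Phi_{L^-}(\Pi^-)$ competes for $\Psi_n(z_n^-)$, which gives the upper bound. Conversely, a competitor for $\Psi_n(z_n^+)$ pulls back to a chain on $\Pi^+\cap[-L^+,2L^+]^d$. A prism of cost $O((L^+)^{k-1}\log^{2p}n)$ changes its boundary into $q_{\Pi^+}\partial K_{L^+}$. This gives the lower bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{approximation}]
By (F2), up to arbitrarily small mass, $T$ is a finite disjoint union of compact subsets of $k$-dimensional $C^1$ submanifolds of $\M$. With a further small error, we enlarge these sets to disjoint relatively open subsets of the submanifolds.

Near each of its points, such a submanifold is the image of $\RR^k\times\{0\}$ under a $C^1$ parametrization of $\M$ whose differential at that point is an isometry. Use finitely many of these parametrizations, on small domains, and exhaust the open subsets by small disjoint closed cubes. After re-scaling we obtain finitely many $\delta$-charts with disjoint tiles $T_i$, such that $\Mass(T+\sum_iT_i)$ is as small as we wish.

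Let $U_i$ be the open $u_i$-neighborhood of $T_i$. We choose $u_i<r_i/20$ so that the closures are disjoint and $\nu(\partial U_i)=0$; the latter excludes only countably many values. The left hand side of the required inequality is then at most $C\Mass(T+\sum_iT_i)$. Finally, replace each chart by a sufficiently close member of $\Ch_\delta$. Its tile stays in $U_i$ and changes arbitrarily little in position, flat norm and area.
\end{proof}

\end{document}
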